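# Minimum-norm solution in teacher-student setting: a short proof of specialization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A wide neural network can fit a finite training set in many ways, and these fits may behave very differently on new inputs. One would like to know whether choosing the fit of smallest norm selects the right one. The *teacher-student* setting makes this question precise: the labels come from a fixed network, and we ask whether the student recovers it.

Song and Lee [2022, Theorem 5.2] gave an exact answer for one-hidden-layer ReLU networks with inputs in the plane. The teacher is linear on each of finitely many sectors. If every sector contains three training inputs, then the minimum-norm interpolating student *specializes*: each of its neurons is parallel to a teacher neuron, and each teacher neuron is matched in total weight.

We give a short, self-contained proof of this theorem by looking at one direction at a time. Given a direction, two of the three training rays in a sector lie on the same side of it, so a segment in that direction joins them. Along this segment the student and the teacher have the same average slope. It follows that the student's neurons have at least the same total projection on the given direction as the teacher's. Averaging over directions shows that a minimum-norm student attains equality in all of them, and both conclusions can be read off from this equality.

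## 2 Related Works

The closest work is Song and Lee [2022], which contains the only earlier proof of the theorem that we know. They bound the squared norm below by the perimeter of the polygon formed by the student's gradients. They then locate the vertices of this polygon by a construction with circles and lines, and argue by cases that the perimeter is strictly larger than the teacher's. The main case is worked out for a teacher sector that the student cuts into exactly three pieces, and finer subdivisions are said to be similar. We keep their idea of adding up gradient differences around the origin, but use none of their results.

For univariate networks with unpenalized biases, Savarese et al. [2019] bounded the total variation of the derivative below by that of the secant slopes. Our Step 3 is a cyclic version of that argument. Ardeshir et al. [2023] also used a mean value argument to bound the norm of multivariate interpolants. Hanin [2021] and Debarre et al. [2022] described all univariate minimizers, and in their description three consecutive collinear data points force linearity. Boursier and Flammarion [2023] studied univariate interpolation with penalized biases and a free affine term through a dynamic program. In general dimension, dual certificates were used by Akiyama and Suzuki [2021] to recover orthogonal teachers, and by Del Grande et al. [2026] to prove sparsity of minimizers.

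Two further ingredients are standard. The rescaling of neurons in Section 3 appears in Neyshabur et al. [2015]. The function $h$ in Section 4 is the support function of a zonotope, and its integral is an instance of Cauchy's perimeter formula [Schneider, 2014]. We verify directly everything that we use. Our contribution is the reduction to a single direction, together with the pigeonhole step that makes it work.

## 3 Problem Settings

Let $\sigma(t)=\max\{t,0\}$, and let $\|\cdot\|$ be the Euclidean norm. For $x\in\mathbb R^2$, the *teacher* and the *student* are

$$f^*(x)=\sum_{k=1}^{m_0}a_k^*\,\sigma(\langle b_k^*,x\rangle),\qquad f(x;\theta)=\sum_{j=1}^{m}a_j\,\sigma(\langle b_j,x\rangle),$$

where $m\ge m_0\ge1$ and $\theta=((a_j,b_j))_{j=1}^m\in(\mathbb R\times\mathbb R^2)^m$. We write

$$w_j=a_jb_j,\qquad w_k^*=a_k^*b_k^*,\qquad M=\sum_{k=1}^{m_0}\|w_k^*\|.$$

The vectors $w_k^*$ are nonzero and pairwise non-parallel. This is part of the setting of Song and Lee, whose teacher has $2m_0$ sectors. They also normalize $\|w_k^*\|=1$, which we will not need.

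Given training inputs $X\subset\mathbb S^1$, a *minimum-norm solution* is a minimizer of

$$\|\theta\|^2=\sum_{j=1}^m\big(a_j^2+\|b_j\|^2\big)\quad\text{subject to}\quad f(x;\theta)=f^*(x)\ \text{ for all }x\in X.$$

Replacing a neuron $(a,b)$ by $(a/c,cb)$ with $c>0$ does not change its output. So one interpolating student is the teacher itself, rescaled to have $|a_k|=\|b_k\|$ and padded with zero neurons. Its squared norm is $2M$. Hence every minimum-norm solution satisfies

$$\|\theta\|^2\le 2M. \tag{1}$$

## 4 Warm up: condensation from projections

Following Song and Lee, we refer to specialization as *condensation*.

**Definition 4.1.** *The student is* condensed *if $\{1,\dots,m\}$ can be partitioned into groups $J_1,\dots,J_{m_0}$ such that $b_j\in\mathbb Rb_k^*$ for all $j\in J_k$.*

For $b_j\neq0$, this is their condition $b_j/\|b_j\|=\pm b_k^*/\|b_k^*\|$. Zero neurons may be put in any group.

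We compare the two networks through their total projections on a vector $u\in\mathbb R^2$:

$$h(u)=\sum_{j=1}^m|\langle w_j,u\rangle|,\qquad h^*(u)=\sum_{k=1}^{m_0}|\langle w_k^*,u\rangle|.$$

**Proposition 4.2.** *If $\|\theta\|^2\le 2M$ and $h\ge h^*$, then the student is condensed, and $\sum_{j\in J_k}\|w_j\|=\|w_k^*\|$ for every $k$.*

**Proof:** The integral of $|\langle w,u\rangle|$ over $u\in\mathbb S^1$ is $4\|w\|$. Therefore

$$4M=\int_{\mathbb S^1}h^*\le\int_{\mathbb S^1}h=4\sum_j|a_j|\,\|b_j\|\le2\|\theta\|^2\le4M.$$

Equality holds throughout. Thus $|a_j|=\|b_j\|$ for all $j$, and $h=h^*$ by continuity and homogeneity.

Let $e,e^\perp$ be any orthonormal basis. The function $t\mapsto|\langle w,e^\perp+te\rangle|$ equals $\|w\|\,|t|$ if $w\in\mathbb Re$, and is differentiable at $0$ otherwise. Comparing the jumps in slope at $t=0$ on the two sides of $h(e^\perp+te)=h^*(e^\perp+te)$ gives

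$$\sum_{j:\,w_j\in\mathbb Re}\|w_j\|=\sum_{k:\,w_k^*\in\mathbb Re}\|w_k^*\|.$$

If $b_j\ne0$, then $w_j\neq0$, and taking $e$ parallel to $b_j$ shows that $b_j$ is parallel to some $b_k^*$. Taking $e$ parallel to $b_k^*$ gives the second claim. □

## 5 Main result: minimum-norm solution with three inputs per sector

**Definition 5.1.** *The lines $\langle b_k^*,x\rangle=0$ cut the plane into $2m_0$ closed convex cones, called* sectors. *We list them counterclockwise as $S_1,\dots,S_{2m_0}$, with indices taken modulo $2m_0$.*

On $S_s$ the teacher is linear, say $f^*(x)=\langle v_s,x\rangle$. From $S_s$ to $S_{s+1}$ exactly one teacher neuron $k$ switches on or off, so $v_{s+1}-v_s=\pm w_k^*$. Each neuron switches twice in a full turn. Hence

$$\sum_{s}|\langle v_{s+1}-v_s,u\rangle|=2h^*(u). \tag{2}$$

**Theorem 5.2** (Song and Lee, 2022)**.** *Suppose that every sector contains at least three points of $X$. Then for every minimum-norm solution $\theta$,*

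1. *the student $f(\cdot;\theta)$ is condensed, and*
2. *$\sum_{j\in J_k}\|a_jb_j\|=\|a_k^*b_k^*\|$ for $k=1,\dots,m_0$.*

**Proof:** Write $f=f(\cdot;\theta)$, and fix three training inputs in each sector. By (1) and Proposition 4.2, it is enough to show that $h(u)\ge h^*(u)$ for all $u$. By continuity, we may assume that $u$ is not a multiple of any of the chosen inputs.

*Step 1: a segment in each sector.* Two of the three inputs in $S_s$ lie strictly on the same side of the line $\mathbb Ru$. The rays through these two inputs meet a parallel line on that side in two distinct points. After scaling both points by the same positive factor, we may call them $p_s$ and $p_s+u$. The segment between them lies in $S_s$ and misses the origin. By positive homogeneity, $f=f^*$ at both ends. So the continuous piecewise linear function $\phi_s(t)=f(p_s+tu)$ satisfies

$$\int_0^1\phi_s'(t)\,dt=f^*(p_s+u)-f^*(p_s)=\langle v_s,u\rangle. \tag{3}$$

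*Step 2: each student neuron switches at most twice.* For all but finitely many $t\in[0,1]$,

$$\phi_s'(t)=\sum_{j}\langle w_j,u\rangle\,\mathbf 1\{\langle b_j,p_s+tu\rangle>0\}.$$

For fixed $t$, the points $p_s+tu\in S_s\setminus\{0\}$ go once around the origin in order. Each indicator is that of a half-plane bounded by a line through the origin, or is zero, so it changes at most twice as $s$ runs through the cycle. Hence

$$\sum_s|\phi_{s+1}'(t)-\phi_s'(t)|\le2h(u). \tag{4}$$

*Step 3: integration.* By (2), (3) and (4),

$$2h^*(u)=\sum_s\left|\int_0^1(\phi_{s+1}'-\phi_s')\,dt\right|\le\int_0^1\sum_s|\phi_{s+1}'-\phi_s'|\,dt\le2h(u).\qquad\square$$

**Remark 5.3.** We record three consequences.

1. *The test loss is zero.* A condensed student is linear on each sector. It agrees there with the teacher at three distinct unit vectors, two of which are linearly independent. Hence $f=f^*$ on $\mathbb R^2$.
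2. *The population case needs no separate proof.* We did not assume that $X$ is finite. Taking $X=\mathbb S^1$ gives Proposition 4.2 of Song and Lee in the plane.
3. *The bound $h\ge h^*$ holds for every interpolating student.* Steps 1–3 do not use minimality. Integrating the bound shows that the minimum of $\|\theta\|^2$ is exactly $2M$, which is $2m_0$ for a normalized teacher.

## 6 Examples

The experiments of Song and Lee suggest that fewer inputs often suffice. The following two examples, which are not needed for Theorem 5.2, show the role of the third input.

**Two inputs per sector can fail.** Write $x=(\xi_1,\xi_2)$, and take $f^*(x)=\sigma(\xi_1)$ and $m\ge2$. Let $X$ consist of the unit vectors along $(1,\pm2)$ and $(-1,\pm1)$. The student

$$\tfrac13\sigma(\xi_1+\xi_2)+\tfrac13\sigma(\xi_1-\xi_2)$$

interpolates the data, and after rescaling it has $\frac12\|\theta\|^2=2\sqrt2/3$. Every minimum-norm solution therefore has $\sum_j\|w_j\|\le 2\sqrt2/3<1=\|w_1^*\|$, so the conclusion of the theorem fails.

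**Two inputs suffice between neurons of opposite sign.** Let $m_0\ge2$. Call a sector *mixed* if the two teacher neurons that bound it have output weights of opposite signs. Theorem 5.2 remains true if the mixed sectors contain only two inputs.

To see this, assume also that $u$ lies on no sector boundary. A sector containing neither $u$ nor $-u$ lies on one side of $\mathbb Ru$, so two inputs suffice for Step 1. That step can therefore fail only in a mixed sector $S_s$ containing $u$ or $-u$. There are at most two such sectors, and they are not adjacent.

Leaving $S_s$ across the boundary of neuron $k$ changes the teacher's gradient by $a_k^*\|b_k^*\|\nu$, where $\nu$ is the outward unit normal. The sign of $\langle\nu,u\rangle$ is the same at both boundaries, while the signs of $a_k^*$ differ. So $\langle v_s,u\rangle$ lies between $\langle v_{s-1},u\rangle$ and $\langle v_{s+1},u\rangle$. Deleting $s$ from the cycle thus leaves the sum in (2) unchanged, and Steps 2 and 3 apply to the remaining sectors.

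## 7 Conclusion

We have proved the specialization theorem of Song and Lee through one inequality, $h\ge h^*$, which follows from the pigeonhole principle and the triangle inequality. The proof never examines how the student subdivides a sector, so it needs no case analysis and no strict comparison of perimeters.

Like the original theorem, the argument is planar. In higher dimensions, segments joining finitely many training rays miss almost every direction, so an extension would need a replacement for Step 1.
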